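# Minimizing total weighted tardiness with release dates and equal-length jobs when complicating pairs form no large biclique

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of total weighted tardiness for $n$ equal-length jobs with release dates on $m$ identical machines. Two jobs form a complicating pair if one of them has a smaller release date, a larger due date, and a larger weight than the other. Van den Akker, Diepen, and Hoogeveen showed that instances without such a pair are solvable in polynomial time. For every fixed $m$ we solve all instances in $O(9^q n^{6m+6})$ time, where $q$ is the largest integer such that the graph of complicating pairs contains $K_{q,q}$. Their condition is the case $q=0$. Under the Exponential Time Hypothesis, the factor $9^q$ cannot be replaced by $2^{o(q)}$, even for $m=1$, and the exponent of $n$ cannot be replaced by $o(m)$, even for $q\le 1$. We further classify the problem as polynomially solvable or strongly NP-hard for every subgraph-closed class of graphs of complicating pairs, both for fixed and for arbitrary $m$.

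**Keywords** Equal processing times · Weighted tardiness · Dynamic programming · Parameterized complexity

## 1 Introduction

A set $N=\{1,\dots,n\}$ of jobs must be processed without preemption on $m$ identical, parallel machines. Job $j$ becomes available at its release date $r_j$, and it has a due date $d_j$ and a weight $w_j$. Every job takes $p\ge1$ time units, and all data are non-negative integers. If job $j$ is completed at time $C_j$, then its tardiness is
$$T_j=\max\{0,C_j-d_j\},$$
and we want to minimize $\sum w_jT_j$. In the notation of Graham et al. (1979), the single-machine problem is $1|r_j,p_j=p|\sum w_jT_j$. The first field becomes $Pm$ for a fixed number of machines, and $P$ if $m$ is part of the input.

With arbitrary processing times the problem is strongly NP-hard, even on one machine without release dates (Lenstra et al. 1977). Equal processing times often help. Baptiste (1999, 2000) and Baptiste et al. (2004) use dynamic programming to minimize $\sum w_jU_j$, $\sum w_jC_j$, and $\sum T_j$ in polynomial time for fixed $m$. Heeger and Molter (2024) show that minimizing $\sum U_j$ is NP-hard for arbitrary $m$. Kravchenko and Werner (2011) survey the area.

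The work closest to ours is that of van den Akker et al. (2010), who build on the linear programming approach of Verma and Dessouky (1998). They call two jobs $i$ and $j$ *complicating* if
$$r_i<r_j,\qquad d_i>d_j,\qquad w_i>w_j. \tag{1}$$
Their Theorem 3 states that the single-machine problem is polynomially solvable if there is no complicating pair, and their Sect. 7 extends this to parallel machines. One complicating pair can already cause an integrality gap. For such instances they give a branching rule without a worst-case guarantee. Gafarov et al. (2020) derive further properties of the single-machine problem.

In this paper we show that complicating pairs are an obstacle only when they form a large complete bipartite graph, or biclique. If the largest balanced biclique is $K_{q,q}$, then $Pm|r_j,p_j=p|\sum w_jT_j$ can be solved in $O(9^qn^{6m+6})$ time (Theorem 1). For fixed $m$ this extends polynomial solvability from $q=0$ to $q=O(\log n)$, however many complicating pairs there are. We take the interval recursion and the machine profiles from Baptiste (2000). The new ingredient is a way of cutting an optimal schedule such that each piece is described by a few thresholds and at most $2q+2$ exceptional jobs.

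We also show that the result is tight. For fixed $m$ the problem is strongly NP-hard when the complicating pairs may form an arbitrary bipartite graph, and for arbitrary $m$ it is strongly NP-hard when they form a matching. The same reductions show that both exponents in $2^{O(q)}n^{O(m)}$ have the right order under the Exponential Time Hypothesis (ETH).

The paper is organized as follows. In Sect. 2 we fix the notation and select an optimal schedule, and in Sect. 3 we show how to cut it. Section 4 contains the algorithm. We derive lower bounds for a fixed number of machines in Sect. 5, and we treat an arbitrary number of machines in Sect. 6. We end with open questions in Sect. 7.

## 2 Problem formulation

**Definition 1** The *complication graph* has vertex set $N$ and an edge $\{i,j\}$ for each pair that satisfies (1). By $q$ we denote the largest integer such that this graph contains $K_{q,q}$ as a subgraph, with $q=0$ if there are no edges.

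We number the jobs in order of non-decreasing release date, breaking ties by non-decreasing weight. Let $\omega(j)$ and $\delta(j)$ be the ranks of job $j$ in order of non-decreasing weight and non-decreasing due date, respectively. In both orders, ties are broken by increasing job number.

**Lemma 1** *If $i<j$, $\omega(i)>\omega(j)$, and $\delta(i)>\delta(j)$, then $i$ and $j$ are complicating.*

*Proof* The tie-breaking rule for $\omega$ and $\delta$ gives $w_i>w_j$ and $d_i>d_j$. Since $i<j$ and $w_i>w_j$, the numbering gives $r_i<r_j$. □

We represent a schedule by a job sequence $\pi(1),\dots,\pi(n)$ with start times $s_1\le\dots\le s_n$, and we put $s_k=-p$ for $k\le0$. The schedule is feasible if and only if
$$s_k\ge\max\{r_{\pi(k)},\,s_{k-1},\,s_{k-m}+p\}\qquad(k=1,\dots,n). \tag{2}$$
Indeed, $m+1$ jobs that start less than $p$ apart overlap, and if (2) holds, then we can assign the jobs to the machines cyclically. For a given sequence it is optimal to have equality in (2). Hence some optimal schedule has all its start times in
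$$K=\{r_j+lp : j\in N,\ 0\le l<n\}.$$

We write $S_j$ for the start time of job $j$. The word "precedes" always refers to the sequence $\pi$.

Job $j$ is *due at time $t$* if $d_j\le t+p$. As a function of its start time, the cost of job $j$ has right derivative $w_j$ when $j$ is due, and $0$ otherwise. Let $\eta(t)$ be the number of jobs that are due at time $t$, so that $j$ is due at $t$ if and only if $\delta(j)\le\eta(t)$. We define
$$L(t,h)=\{i\in N : r_i\le t,\ \delta(i)\le\max\{h,\eta(t)\}\}.$$
This set grows with both $t$ and $h$.

**Lemma 2** *There is an optimal schedule with start times in $K$ in which the following holds whenever job $j$ precedes job $i$.*

(a) *If $\omega(i)>\omega(j)$, then $i\notin L(S_j,\delta(j))$.*

(b) *If $r_i\le S_j$ and $\delta(i)<\delta(j)$, then $j$ is due at time $S_i$.*

*Proof* Fix the start times $s_1,\dots,s_n\in K$ of an optimal schedule. Define the priority $\operatorname{pr}(j,t)$ as $n+\omega(j)$ if $j$ is due at $t$, and as $n-\delta(j)$ otherwise. Among the optimal schedules with these start times, choose one that minimizes
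$$\Phi=\sum_{k=1}^n\sum_{l=1}^{k-1}\operatorname{pr}(\pi(k),s_l).$$

Suppose that $j$ and $i$ violate (a) or (b). Then $r_i\le S_j$, so we can exchange the two jobs. Let $t\in[S_j,S_i]$.

- If (a) is violated, then $\omega(i)>\omega(j)$. Moreover, either $i$ is due at $t$, or neither job is due at $t$ and $\delta(i)<\delta(j)$.
- If (b) is violated, then $j$ is not due at $t$, and $\delta(i)<\delta(j)$.

In both cases the cost of $i$ grows at least as fast at $t$ as the cost of $j$, and $\operatorname{pr}(i,t)>\operatorname{pr}(j,t)$. The exchange therefore does not increase the cost, and it decreases $\Phi$. This is a contradiction. □

In Sects. 3 and 4 we fix a schedule as in Lemma 2.

## 3 Cutting an optimal schedule

For $g=0,\dots,n$, *gap $g$* is the place in the sequence directly after the jobs of $P_g=\{\pi(1),\dots,\pi(g)\}$. A pair of integers $z=(a,b)$ partitions $N$ into four sets:
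$$\begin{aligned}
A_z&=\{j: j\le a,\ \omega(j)>b\},&\qquad U_z&=\{j: j>a,\ \omega(j)>b\},\\
O_z&=\{j: j\le a,\ \omega(j)\le b\},& B_z&=\{j: j>a,\ \omega(j)\le b\}.
\end{aligned}$$
The letter $z$ will always denote a pair in $\{0,\dots,n\}^2$.

**Definition 2** Gap $g$ is *$z$-clean* if there is an $h\in\{0,\dots,n\}$ such that
$$P_g\cap U_z=\{i\in U_z: r_i\le s_g,\ \delta(i)\le h\}.$$

Gaps $0$ and $n$ are always $z$-clean. A clean gap stays clean when $a$ or $b$ increases, since $U_z$ can only shrink. We now identify two other kinds of clean gaps.

### 3.1 Gaps next to a job

**Lemma 3** *If $\pi(k)\in O_z$, then gaps $k-1$ and $k$ are $z$-clean.*

*Proof* Let $j=\pi(k)$ and $i\in U_z$, so that $r_j\le r_i$ and $\omega(j)<\omega(i)$. If $j$ precedes $i$, then $i\notin L(s_k,\delta(j))$ by Lemma 2(a).

If $i$ precedes $j$, then $r_j\le r_i\le S_i\le s_k$. Lemma 2(b), with the roles of the jobs reversed, shows that $\delta(i)<\delta(j)$ or that $i$ is due at $s_k$. Hence $i\in L(s_k,\delta(j))$.

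It follows that gap $k$ is clean with $h=\max\{\delta(j),\eta(s_k)\}$. The same $h$ works for gap $k-1$, because $P_{k-1}\cap U_z=P_k\cap U_z$ and all jobs in this set are released by time $s_{k-1}\le s_k$. □

### 3.2 Gaps at the end of a busy period

The next lemma is the only place where the analysis of the algorithm uses the definition of $q$.

**Lemma 4** *For every $z$ there is an $h\in\{0,\dots,n\}$ such that at most $q$ jobs $i\in A_z$ have $\delta(i)>h$, and at most $q$ jobs $j\in B_z$ have $\delta(j)\le h$.*

*Proof* If $|A_z|\le q$, then take $h=0$. Otherwise, let $h$ be the $(q+1)$-th largest value of $\delta$ on $A_z$. By Lemma 1, each $j\in B_z$ with $\delta(j)\le h$ is adjacent to all $q+1$ jobs $i\in A_z$ with $\delta(i)\ge h$. As there is no $K_{q+1,q+1}$, there are at most $q$ such jobs $j$. □

Let $A_z^*$ consist of the $q$ jobs of $A_z$ with the largest $\delta$, and let $B_z^*$ consist of the $q$ jobs of $B_z$ with the smallest $\delta$. If a set has fewer than $q$ jobs, then we take all of them.

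**Lemma 5** *For every $z$ there is a $z$-clean gap $g$ such that $P_g$ contains every job of $A_z\setminus A_z^*$ and no job of $B_z\setminus B_z^*$.*

*Proof* Take $h$ from Lemma 4, and put $A'=A_z\setminus A^*_z$ and $B'=B_z\setminus B^*_z$. Then $\delta\le h$ on $A'$ and $\delta>h$ on $B'$. Let $g$ be the first gap with
$$A'\cup\bigl(U_z\cap L(s_g,h)\bigr)\subseteq P_g. \tag{3}$$
It exists because gap $n$ satisfies (3).

Consider a job $u=\pi(k)\in U_z\cup B'$ with $k\le g$. Gap $k-1$ violates (3), so there is a job $i$ in position $k$ or later that belongs to $A'$ or to $U_z\cap L(s_{k-1},h)$. If $i\in A'$, then $i\le a<u$, and hence $r_i\le r_u\le s_k$. In both cases we find
$$i\in L(s_k,h),\qquad \omega(i)>b,\qquad i\in P_g,$$
where the last statement follows from (3). We rule out two possibilities for $u$.

- $u\in B'$. Then $\omega(i)>\omega(u)$, so $i\ne u$ and $u$ precedes $i$. Since $h<\delta(u)$, we have $i\in L(S_u,\delta(u))$. This contradicts Lemma 2(a).
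- $u\in U_z\setminus L(s_g,h)$. Since $r_u\le s_g$, we have $\delta(u)>\max\{h,\eta(s_g)\}\ge\delta(i)$. Again $u$ precedes $i$, and $r_i\le S_u$. By Lemma 2(b), job $u$ is due at time $S_i\le s_g$. This contradicts $\delta(u)>\eta(s_g)$.

Hence $P_g\cap B'=\emptyset$ and $P_g\cap U_z=L(s_g,h)\cap U_z$. So gap $g$ is $z$-clean, with threshold $\max\{h,\eta(s_g)\}$. □

### 3.3 Tidy segments

For $z=(a,b)$ we define the set of *exceptional* jobs
$$Y_z=A^*_{a-1,b}\ \cup\ B^*_{a,b-1}\ \cup\ \{j\in N: j=a\text{ or }\omega(j)=b\}.$$
It contains at most $2q+2$ jobs, and it does not depend on the schedule.

**Definition 3** For gaps $g<g'$, the set $X=P_{g'}\setminus P_g$ is a *segment*. Its *inner* gaps are those strictly between $g$ and $g'$. The segment is *$z$-tidy* if $g$ and $g'$ are $z$-clean and $X\setminus U_z\subseteq Y_z$. It is *tidy* if it is $z$-tidy for some $z$.

The whole set $N$ is $(0,0)$-tidy.

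**Lemma 6** *Let $X$ be a tidy segment with at least two jobs. Then there is a $z$ such that $X$ is $z$-tidy and has a $z$-clean inner gap. This gap divides $X$ into two $z$-tidy segments.*

*Proof* The last statement follows from Definition 3. For the first, let $X=P_{g'}\setminus P_g$, and choose $z=(a,b)$ with $a+b$ maximal such that $X$ is $z$-tidy. Suppose that no inner gap is $z$-clean. Then $U_z\ne\emptyset$, so $a,b<n$. Lemma 3 gives $X\cap O_z=\emptyset$. The gap $g^*$ from Lemma 5 is not an inner gap, which leaves two cases.

First assume $g^*\le g$, so that $X\cap A_z\subseteq A_z^*$. We show that $X$ is $(a+1,b)$-tidy. Its end gaps stay clean. Let $j\in X\setminus U_{a+1,b}$.

- If $j=a+1$, then $j\in Y_{a+1,b}$.
- If $j\le a$, then $j\in A_z$, and hence $j\in A^*_{a,b}\subseteq Y_{a+1,b}$.
- If $j>a+1$, then $\omega(j)\le b$, so $j\in Y_z$. Thus $\omega(j)=b$ or $j\in B^*_{a,b-1}$. In the latter case $j$ lies in the subset $B_{a+1,b-1}$ of $B_{a,b-1}$, and so it lies in $B^*_{a+1,b-1}$. Either way $j\in Y_{a+1,b}$.

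Now assume $g^*\ge g'$, so that $X\cap B_z\subseteq B^*_z$. We show that $X$ is $(a,b+1)$-tidy. Let $j\in X\setminus U_{a,b+1}$.

- If $\omega(j)=b+1$, then $j\in Y_{a,b+1}$.
- If $\omega(j)\le b$, then $j\in B_z$, and hence $j\in B^*_{a,b}\subseteq Y_{a,b+1}$.
- If $\omega(j)>b+1$, then $j\le a$, so $j\in Y_z$. Thus $j=a$ or $j\in A^*_{a-1,b}$. In the latter case $j$ lies in the subset $A_{a-1,b+1}$ of $A_{a-1,b}$, and so it lies in $A^*_{a-1,b+1}$. Either way $j\in Y_{a,b+1}$.

Both cases contradict the choice of $z$. □

## 4 Fixed number of machines

A *profile* is a vector $\sigma=(\sigma_1,\dots,\sigma_m)\in(K\cup\{-p\})^m$. The profile of gap $g$ is $(s_{g-m+1},\dots,s_g)$. By (2), it contains all that later jobs need to know about earlier start times.

We keep a table with entries $F(X,\sigma,\sigma')$, where $X\subseteq N$. A finite entry is the cost of some feasible way to process the jobs of $X$ that starts from profile $\sigma$ and ends in profile $\sigma'$. Entries that have not been stored are $\infty$.

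SEGMENT ALGORITHM

1. For each job $j$, each profile $\sigma$, and each $t\in K$ with $t\ge\max\{r_j,\sigma_m,\sigma_1+p\}$, put
$$F\bigl(\{j\},\sigma,(\sigma_2,\dots,\sigma_m,t)\bigr)=w_j\max\{0,t+p-d_j\}.$$
2. Enumerate all choices of $z$, of profiles $\sigma^0,\sigma^1,\sigma^2$, of thresholds $h_0,h_1,h_2\in\{0,\dots,n\}$, and of disjoint sets $Z_1,Z_2\subseteq Y_z$. For each choice compute
$$\begin{aligned}
V_l&=\{i\in U_z: r_i\le\sigma^l_m,\ \delta(i)\le h_l\}&&(l=0,1,2),\\
X_l&=Z_l\cup(V_l\setminus V_{l-1})&&(l=1,2).
\end{aligned}$$
Keep the choice if $X_1$ and $X_2$ are non-empty and disjoint.
3. Go through the kept choices in order of non-decreasing $|X_1\cup X_2|$. For each, replace $F(X_1\cup X_2,\sigma^0,\sigma^2)$ by $F(X_1,\sigma^0,\sigma^1)+F(X_2,\sigma^1,\sigma^2)$ if this sum is smaller.
4. Return the schedule behind the smallest entry $F(N,(-p,\dots,-p),\sigma')$.

The algorithm does not have to know $q$. In its place we can use the least non-negative integer for which the conclusion of Lemma 4 holds. This integer is at most $q$, and we find it in $O(n^4)$ time by trying all $z$ and $h$. Lemmas 5 and 6 remain valid for it.

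**Theorem 1** *For every fixed $m$, the problem $Pm|r_j,p_j=p|\sum w_jT_j$ can be solved with $O(9^qn^{6m+6})$ arithmetic operations. In particular, $1|r_j,p_j=p|\sum w_jT_j$ can be solved with $O(9^qn^{12})$ operations.*

*Proof* Step 1 enforces (2), and Step 3 joins partial schedules of disjoint job sets with matching profiles. Hence each finite entry belongs to a feasible partial schedule.

Let $X$ be a tidy segment of the fixed optimal schedule, and let $\sigma$ and $\sigma'$ be the profiles of its end gaps. We show by induction on $|X|$ that $F(X,\sigma,\sigma')$ ends up at most the cost of $X$ in that schedule. For $|X|=1$ this follows from Step 1.

For $|X|\ge2$, Lemma 6 gives a pair $z$ and three $z$-clean gaps that divide $X$ into two $z$-tidy segments. In Step 2, take the profiles and thresholds of these gaps, and let $Z_1$ and $Z_2$ be the parts of the two segments outside $U_z$. Then $X_1$ and $X_2$ are exactly these segments. Their entries are final when Step 3 reaches this choice, which completes the induction. Since $N$ is tidy, the algorithm returns an optimal schedule.

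The number of choices in Step 2 is at most
$$(n+1)^2\,(n^2+1)^{3m}\,(n+1)^3\,3^{2q+2}=O(9^qn^{6m+5}).$$
We order them by bucket sort and store the table in a trie. Each choice then takes $O(n)$ operations, and this dominates the remaining work. □

If there are $e$ complicating pairs, then $q\le\sqrt e$, so the running time is subexponential in $e$. We have $q\le k$ if each job is in at most $k$ complicating pairs, and also if deleting $k$ jobs destroys all complicating pairs. If the complication graph is planar, then $q\le2$.

## 5 Lower bounds for a fixed number of machines

In this section a *formula* is a list of non-empty clauses. A *solution* is a truth assignment that makes exactly one literal occurrence in each clause true. A formula is *restricted* if every variable occurs exactly once negated, and once or twice unnegated.

A *numbering* of a restricted formula numbers the clauses $1,\dots,M$ and the occurrences $1,\dots,I$. We require that the occurrences of each variable $v$ get consecutive numbers $a_v<b_v<c_v$, where $b_v$ is the negated one. If $v$ has only two occurrences, then $a_v$ is absent. Let $k(j)$ be the clause that contains occurrence $j$. An *inversion* is a pair $i<j$ with $k(i)>k(j)$.

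### 5.1 From formulas to jobs

**Lemma 7** *Fix $m\ge1$. From a numbered restricted formula we can construct in polynomial time an instance with $p=2$ and polynomially bounded data, and a bound $\Theta$, such that the optimal cost is at most $\Theta$ if and only if the formula has a solution. Apart from isolated vertices, the complication graph is a subgraph of the graph of inversions.*

*Proof* First let $m=1$. Let $\lambda_j$ be the smallest multiple of $k(j)$ that is at least $2M(M+j)$. Then $\lambda_j>M^2$ and $\lambda_{j+1}-\lambda_j>M$. We put $\lambda_{a_v}=0$ if $a_v$ is absent, and we write $\lambda(Q)=\sum_{j\in Q}\lambda_j$. Define
$$W=\sum_{j=1}^I\lambda_j,\qquad \Theta=W-\sum_v\lambda_{b_v}-\sum_{l=1}^Ml^2.$$

A *blocker* for an interval $[t,t+2]$ is a job with release date $t$, due date $t+2$, and weight $W$. Starting at time $0$, we lay out one *cell* for each variable, in the order of the numbering, and we let each cell be followed by a blocker. The cell of $v$ has the form $[o_v,o_v+6]$ if $a_v$ is present, and $[o_v+1,o_v+6]$ otherwise. After the last cell we place consecutive blockers of total length at least $\lambda_I$. Let $H_0$ be the time at which they end, and put $H=H_0+2M+2$. There are two more kinds of jobs.

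- For each occurrence $j$ there is an *occurrence job* with weight $k(j)$ and due date $d_j=H-k(j)-\lambda_j/k(j)$. The jobs $a_v,b_v,c_v$ are released at $o_v,o_v+1,o_v+2$, respectively.
- For each variable $v$ there is a *control job* with release date $o_v+3$, due date $o_v+5$, and weight $\mu_v=\lambda_{a_v}+\lambda_{c_v}-\lambda_{b_v}>M$.

Occurrence jobs are on time in every cell, and $d_j\le H-2k(j)$.

Every job has $d_j-r_j\ge2$, with equality for blockers and control jobs. Hence job $i$ in (1) must be an occurrence job. Its weight is at most $M$, so job $j$ in (1) is an occurrence job too, and the pair is an inversion.

Now suppose that the optimal cost is at most $\Theta$, and take an optimal schedule with integral start times. Since $\Theta<W$, each blocker occupies its own interval.

We claim that each control job lies in its own cell. Otherwise, take the first variable $v$ for which this fails. The cell of $v$ then contains only occurrence jobs. If one of them starts at $o_v+3$ or later, then exchanging it with the control job decreases the cost, because $\mu_v>M$. If none does, then moving the control job to the idle interval $[o_v+4,o_v+6]$ decreases the cost. This proves the claim.

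Let $Q_v$ be the set of occurrence jobs in the cell of $v$, and let $f_v$ be the cost of the control job. The control job is last in its cell, and there are two cases.

- It starts at $o_v+3$. Then $f_v=0$, and $Q_v$ contains at most one job, whose number is at most $b_v$.
- It starts at $o_v+4$. Then $f_v=\mu_v$, and all jobs in $Q_v$ have number at most $c_v$. There is room for a second job only if $a_v$ is present, and then the first job has number at most $a_v$.

In both cases
$$f_v\ge\lambda(Q_v)-\lambda_{b_v}. \tag{4}$$
Equality requires that $Q_v=\{b_v\}$ or that $Q_v$ is the set of unnegated occurrences of $v$.

Let $Q$ be the set of the other occurrence jobs, which start at $H_0$ or later. Give them the labels $l=M,M-1,\dots$ in order of processing. The job $j$ with label $l$ is completed no earlier than $H-2l$, so its cost is at least
$$k(j)(H-2l-d_j)=\lambda_j-l^2+(k(j)-l)^2.$$
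For $l\le0$ this exceeds $\lambda_j$. The total cost of $Q$ is therefore at least
$$\lambda(Q)-\sum_{l=1}^Ml^2, \tag{5}$$
and equality requires that $Q$ contains exactly one occurrence from each clause.

The bounds (4) and (5) add up to $\Theta$, so they all hold with equality. Make $v$ true if and only if $Q_v=\{b_v\}$. Then $Q$ is the set of true occurrences, and we have a solution.

Conversely, take a solution. Start each false occurrence at its release date, let the control jobs follow directly, and complete each true occurrence $j$ at time $H-2k(j)$. With the blockers in their intervals, this gives equality in (4) and (5), so the cost is $\Theta$.

For $m>1$ we add $m-1$ blockers for each interval $[2t,2t+2]$ with $0\le 2t\le H+W$. These are isolated in the complication graph. In an integral schedule of cost at most $\Theta$ they are on time, and all original jobs are completed by time $H+W$. Hence no two original jobs overlap, and the argument above applies. □

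### 5.2 Choosing the formula

A formula without negations can be made restricted as follows. Replace a variable with $t$ occurrences by copies $x_1,\dots,x_t$, one for each occurrence, and add the clauses $(x_i,\bar x_{i+1})$, with indices modulo $t$. These clauses force the copies to be equal. The size of the formula grows by a constant factor. If the variable–clause incidence graph is planar, then it stays planar when we order the copies as the edges are ordered around the variable.

The next proof uses the idea of wrapping a levelled planar drawing onto two tracks, which is known from graph layout (see Dujmović and Wood 2005).

**Lemma 8** *A restricted formula with a planar incidence graph can be transformed in polynomial time into a numbered restricted formula whose inversions form a bipartite graph, and which has a solution if and only if the original formula has one.*

*Proof* Draw the incidence graph without crossings, with polygonal edges that have a constant number of bends, and with all vertices and bends at different heights. A variable has degree at most three. By rerouting in a small disc around it, we can therefore let its negated occurrence leave downwards and its unnegated occurrences leave upwards.

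Draw a horizontal line through each vertex and each bend. Insert extra lines so that, counted from below, the variables lie on odd lines and the clauses and bends lie on even lines.

Subdivide each edge wherever its interior meets a line. New vertices on odd lines become variables, and new vertices on even lines become clauses. If an edge represents the literal $\ell$ and gets new variables $y_1,\dots,y_t$, then its new clauses are
$$(\ell,\bar y_1),\ (y_1,\bar y_2),\ \dots,\ (y_{t-1},\bar y_t),$$
and $y_t$ replaces $\ell$ in the original clause. These clauses force $y_t=\ell$. The formula is still restricted, and each new variable has one occurrence going up and one going down.

Order the variables by line, and within a line from left to right. Do the same for the clauses. If $v$ has two unnegated occurrences, then name them so that $k(a_v)\le k(c_v)$.

Consider two occurrences $i<j$ that both go up or both go down. If they belong to the same variable, then they are $a_v$ and $c_v$. If their variables lie on different lines, then their clauses lie on different lines, in the same order. If their variables are distinct and lie on the same line, then their edges run between the same two lines without crossing. In each case $k(i)\le k(j)$. So every inversion joins an upward and a downward occurrence. □

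**Theorem 2** *For every fixed $m\ge1$, the following holds for $Pm|r_j,p_j=2|\sum w_jT_j$.*

(a) *The problem is strongly NP-hard on instances with a bipartite complication graph.*

(b) *Unless ETH fails, no algorithm solves all instances in time $2^{o(q)}$ times a polynomial in the input size.*

*Proof* For formulas with three unnegated variables per clause and a planar incidence graph, it is NP-complete to decide whether there is a solution (Mulzer and Rote 2008). We make such a formula restricted and apply Lemmas 8 and 7. This proves (a).

Under ETH, 3-SAT with $M'$ clauses cannot be solved in time $2^{o(M')}$ (Impagliazzo et al. 2001). The clause-by-clause reduction of Schaefer (1978) turns it into an instance of 1-in-3-SAT without negations with $O(M')$ clauses. We make this formula restricted, take any numbering, and apply Lemma 7. The complication graph has $O(M')$ non-isolated vertices, so $q=O(M')$. This proves (b). □

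We call a class of graphs *subgraph-closed* if it is closed under deleting vertices and edges.

**Corollary 1** *Fix $m$ and a subgraph-closed class $\mathcal G$. On instances whose complication graph lies in $\mathcal G$, the problem $Pm|r_j,p_j=p|\sum w_jT_j$ is strongly NP-hard if $\mathcal G$ contains all bipartite graphs, and polynomially solvable otherwise.*

*Proof* The first case is Theorem 2(a). If $\mathcal G$ misses a bipartite graph, then it misses some $K_{t,t}$. Hence $q<t$ for all instances, and Theorem 1 applies. □

## 6 Arbitrary number of machines

We now let $m$ be part of the input. We use an auxiliary problem with variables $x_1,\dots,x_m\in\{1,\dots,\nu\}$. A *request* is a tuple $(l,l',\alpha,\beta)$ with $1\le l<l'\le m$ and $\alpha,\beta\in\{1,\dots,\nu\}$. It is *satisfied* if $x_l\ge\alpha$ and $x_{l'}\le\beta$, and *violated* otherwise. A list of requests may contain repetitions.

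**Lemma 9** *From a graph on $\nu\ge2$ vertices and a positive integer $k\le\nu$, we can construct in polynomial time a non-empty list of requests on $m=2k+2$ variables and an integer $\kappa$ with the following property. Every assignment violates at least $\kappa$ requests, and some assignment violates exactly $\kappa$ if and only if the graph has a clique of size $k$.*

*Proof* Let the vertices be $1,\dots,\nu$. Put $\chi(u,v)=0$ if $u$ and $v$ are adjacent, and $\chi(u,v)=1$ otherwise, including when $u=v$. Rename $x_2,\dots,x_{m-1}$ as $y_1,\dots,y_k,y_1',\dots,y_k'$. Let $\Delta_j=y_j+y'_j-\nu-1$ and
$$\Psi=2k\nu\sum_{j}\Delta_j^2+\sum_{i<j}\bigl(\chi(y_i,y_j)+2y_i\Delta_j\bigr).$$
If $\Delta_j\neq0$, then $2k\nu\Delta_j^2+\sum_{i<j}2y_i\Delta_j>0$. Hence $\Psi\ge0$, with equality if and only if all $\Delta_j$ vanish and $y_1,\dots,y_k$ form a clique.

Apart from functions of one variable, $\Psi$ is a sum of terms $4k\nu y_jy_j'$, $2y_iy_j'$, and $\chi(y_i,y_j)+2y_iy_j$. Write such a term as $\psi(x_l,x_{l'})$ with $l<l'$. Its mixed differences
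$$\gamma_{\alpha\beta}=\psi(\alpha,\beta+1)-\psi(\alpha-1,\beta+1)-\psi(\alpha,\beta)+\psi(\alpha-1,\beta),$$
for $2\le\alpha\le\nu$ and $1\le\beta<\nu$, are non-negative integers. The function
$$-\sum_{\alpha,\beta}\gamma_{\alpha\beta}\,[x_l\ge\alpha]\,[x_{l'}\le\beta],$$
where brackets denote indicators, has the same mixed differences. It therefore differs from $\psi$ only by functions of one variable. This is the usual decomposition of a Monge matrix (see Burkard et al. 1996). We add $\gamma_{\alpha\beta}$ copies of the request $(l,l',\alpha,\beta)$.

An integer function of one variable $x_l$ equals a constant minus a non-negative integer combination of indicators. We use $[x_l\ge\alpha]$ for its downward steps and $[x_l\le\beta]$ for its upward steps. These indicators correspond to the requests $(l,m,\alpha,\nu)$ and $(1,l,1,\beta)$.

The number of violated requests is now $\Psi+\kappa$ for a known constant $\kappa$. All multiplicities are polynomial in $\nu$. □

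As in the reduction of Heeger and Molter (2024), we store a variable in the offset of a machine modulo $p$, and we use that this offset cannot decrease.

**Theorem 3** *The problem $P|r_j,p_j=p|\sum w_jT_j$ is strongly NP-hard, and W[1]-hard with parameter $m$, even if there are only two different weights and each job is in at most one complicating pair. Unless ETH fails, these instances cannot be solved in time $f(m)\,n^{o(m)}$ for any computable function $f$.*

*Proof* Take the list from Lemma 9, and let $R$ be its length. Then $\kappa\le R$. We may assume $\kappa\ge0$, since otherwise there is no clique. Number the requests $1,\dots,R$ in order of non-increasing first entry. Put
$$D=R\nu,\qquad \phi_l=l(D+\nu),\qquad \Theta=\kappa(D+\nu),\qquad p=\phi_m+\nu+\Theta+1.$$

There are $m$ machines. *Light* jobs have weight $1$, and *heavy* jobs have weight $\Theta+2$. We describe job $j$ by its *window* $[r_j,d_j-p]$ of on-time start times.

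For each period $t=0,\dots,R+1$ and each $l=1,\dots,m$ we create a heavy *standard job* with window $tp+\phi_l+[1,\nu]$. These windows are disjoint. If request $t$ is $(l,l',\alpha,\beta)$, then we replace the standard jobs $l$ and $l'$ of period $t$ by

- a heavy job with window $tp+[\phi_l+1,\ \phi_{l'}+\beta]$, and
- a light job with window $tp+[\phi_l+\alpha,\ \phi_{l'}-D]$.

The light window contains the point $tp+\phi_l+\nu$, and the only heavy window that contains this point belongs to the same request. By (1), a complicating pair consists of a light job and a heavy job whose window contains the light window. So each job is in at most one such pair.

Suppose that $x$ violates at most $\kappa$ requests. We let machine $l$ start a job of period $t$ at time $tp+\phi_l+x_l$, and we put standard job $l$ on machine $l$. For a satisfied request, we put the light job on machine $l$ and the heavy job on machine $l'$, at no cost. For a violated request we do the opposite, at cost $D+x_{l'}\le D+\nu$. The total cost is at most $\Theta$.

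Conversely, take a schedule with integral start times and cost at most $\Theta$. All heavy jobs are on time, and all jobs of period $t$ start in $[tp,(t+1)p)$. They therefore occupy the positions $tm+1,\dots,tm+m$. Write
$$s_{tm+l}=tp+\phi_l+x_l^t.$$
By (2), $x_l^t$ is non-decreasing in $t$. Periods $0$ and $R+1$ contain only standard jobs, so $1\le x^0_l\le x_l^t\le x_l^{R+1}\le\nu$. Consequently, standard job $l$ of period $t$ is in position $tm+l$, and the two jobs of request $t$ take the positions $tm+l$ and $tm+l'$.

If the light job takes position $tm+l'$, then it costs at least $D+1$. This happens at most $\kappa$ times, because $(\kappa+1)(D+1)>\Theta$. For every other request $t$ we have $x_l^t\ge\alpha$ and $x_{l'}^t\le\beta$.

Let $t_l$ be the number of requests with first entry at least $l$, and put $x_l=x_l^{t_l}$. If request $t$ is $(l,l',\alpha,\beta)$, then $t_{l'}<t\le t_l$, so $x_l\ge x_l^t$ and $x_{l'}\le x_{l'}^t$. Hence $x$ violates at most $\kappa$ requests.

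The number of jobs and all data are polynomial in $\nu$, and $m=2k+2$. The clique problem is NP-hard and W[1]-hard, and under ETH it cannot be solved in time $f(k)\nu^{o(k)}$ (Chen et al. 2006). The theorem follows. □

**Corollary 2** *Fix a subgraph-closed class $\mathcal G$. On instances whose complication graph lies in $\mathcal G$, the problem $P|r_j,p_j=p|\sum w_jT_j$ is strongly NP-hard if $\mathcal G$ contains all matchings, and polynomially solvable otherwise.*

*Proof* The first case is Theorem 3. In the second case the complication graph has a vertex cover $Z$ of bounded size, which we obtain from a maximal matching. We use the result of van den Akker et al. (2010, Theorem 3 and Sect. 7) that instances without complicating pairs are polynomially solvable on any number of machines.

First replace each $d_j$ by $\max\{d_j,r_j+p\}$. This changes the objective by a constant. It creates no complicating pair: if (1) holds afterwards, then $d_i>r_j+p>r_i+p$, so $d_i$ was not changed and (1) held before.

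Next, enumerate start times $t_j\in K$ with $t_j\ge r_j$ for the jobs $j\in Z$. Give these jobs release date $t_j$, due date $t_j+p$, and a common weight that exceeds all other weights and the cost of some fixed feasible schedule of the original instance. Such a job can play neither role in (1), so we can solve the modified instance in polynomial time.

Each schedule found is feasible for the original instance. When the $t_j$ agree with an optimal schedule, the large weight forces the jobs of $Z$ to start at these times, and the schedule found is optimal for the original instance. We return the best of the at most $n^{2|Z|}$ schedules. □

## 7 Conclusion and further research

For a fixed number of machines, we have extended the theorem of van den Akker et al. (2010) from instances without complicating pairs to instances in which these pairs form no large biclique. Unless P = NP, no further subgraph-closed class of complication graphs admits a polynomial algorithm. For an arbitrary number of machines, large matchings take over the role of large bicliques.

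Three questions remain. The first is whether the polynomial factor in Theorem 1 can be reduced enough for practical use; for $q=0$ we do not improve on the known running times. The second is to find the best base in place of $9$. The third is whether the cuts of Sect. 3 lead to a branching rule for the time-indexed formulation with a guarantee in terms of $q$.
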